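# Generalized Jackknife Estimators of Average Derivatives Without Fixed Trimming

Claude

*Autonomous unpublished manuscript*

Cattaneo, Crump, and Jansson (2013) proved that a generalized jackknife estimator of a weighted average derivative is asymptotically linear when the density of the $d$ covariates is bounded away from zero on the support of the weight. This article removes that condition. We assume instead that the density is bounded, has smoothness $\alpha$ relative to its own level $t$ over distances of order $t^\rho$, and falls below $t$ with probability $O(t^\kappa)$. The weighted outcome needs only a bounded conditional variance and a regression function with one bounded continuous derivative. A jackknife estimator with one bandwidth for each dyadic level of the density is asymptotically linear, with the efficient influence function, whenever $\alpha>d/2+1$, $\kappa>(1+\rho d)/2$, and $\kappa>2\rho$. We give consistent standard errors and, for jackknives of sufficiently high order, data-driven bandwidths. For the unweighted average derivative with $\kappa\le 1+\rho$, no estimator is uniformly $\sqrt n$-consistent if one of the three inequalities is strictly reversed. In that model we also find the exponent of the minimax rate when $\alpha\ge d/2-1$.

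KEY WORDS: Bias correction; Minimax rate; Semiparametric efficiency; Trimming; Variable bandwidth.

## 1. INTRODUCTION

Average derivatives summarize marginal effects and identify index coefficients up to scale (Stoker 1986; Newey and Stoker 1993). Their kernel estimators involve the logarithm of a density estimator, and this nonlinearity produces a bias that grows as the bandwidth shrinks. Cattaneo, Crump, and Jansson (2013; CCJ hereafter) removed that bias by generalized jackknifing. Their main result, Theorem 3, gives asymptotic linearity under bandwidth conditions weaker than the conventional ones.

That theorem requires *fixed trimming*: the covariate density must be bounded away from zero wherever the weight is positive. CCJ mention that asymptotic trimming could be allowed but do not pursue it. Fixed trimming excludes the unweighted average derivative for every density in their model, including the Gaussian. It also excludes any weight that reaches the edge of the support.

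We determine how far this condition can be relaxed. Three indices describe the density: its smoothness $\alpha$, the distance $t^\rho$ over which it is regular at level $t$, and the probability $O(t^\kappa)$ that it lies below $t$. The dividing line is

$$\alpha>\frac d2+1,\qquad \kappa>\frac{1+\rho d}{2},\qquad \kappa>2\rho. \tag{1}$$

Our estimator splits the logarithm into layers, one for each dyadic level of the density. Each layer has its own bandwidth and is jackknifed separately.

There are four results. First, the estimator is asymptotically linear under (1). In the special case of fixed trimming, its bandwidth conditions are also weaker than those of CCJ. Second, for the unweighted average derivative with $\kappa\le1+\rho$, none of the thresholds in (1) can be lowered, uniformly over the model, by any estimator. Third, if the order of the jackknife is high enough, the bandwidths can be chosen without knowing $(\alpha,\rho,\kappa)$. Fourth, standard errors are consistent with only two conditional moments.

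Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 concludes. Appendix A proves the upper bounds and Appendix B the lower bounds.

### 1.1 Related Literature

Härdle and Stoker (1989) treat the unweighted average derivative by discarding observations with small estimated density. They assume that the discarded region contributes $o(n^{-1/2})$. Powell, Stock, and Stoker (1989) avoid the difficulty by weighting with the density. For their estimator, which is linear in the first step, asymptotic linearity requires $nh^{d+2}\to\infty$ (Cattaneo, Crump, and Jansson 2014). We impose the same lower bound on our base bandwidth.

The small-bandwidth bias has been studied further by Cattaneo and Jansson (2018), using the bootstrap, and by Choi and Yang (2019), using jackknife and analytical corrections. Robins et al. (2008) and Newey and Robins (2018) reduce smoothness requirements for related functionals when the design density is bounded below. Hirshberg and Wager (2021) and Klyne and Shah (2023) accommodate unbounded supports under complexity or rate conditions on the nuisance estimators. Khan and Tamer (2010) show how thin supports can prevent $\sqrt n$-consistency. We know of no published counterpart of (1) for average derivatives.

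The closest ideas come from entropy estimation. Berrett, Samworth, and Yuan (2019) obtain efficiency on unbounded supports using bias-cancelling weights, smoothness relative to the density, and more than $d$ moments. Han et al. (2020) show that, without a lower bound on the density, the parametric rate requires smoothness at least $d$. Moon et al. (2018) cancel bias terms of the form $h^a(nh^d)^{-k}$ and control variances by the Efron–Stein inequality, as we do. The additional difficulties here are that the functional involves a derivative and that the regression function has only one.

Our smoothness condition extends the flatness condition of Ray and Schmidt-Hieber (2017), which corresponds to $\rho=1/\alpha$. Tail conditions like ours appear in Gadat, Klein, and Marteau (2016). Bandwidths proportional to a power of the density were studied by Abramson (1982), and jackknifing across bandwidths by Schucany and Sommers (1977). Our lower bounds use the mixture method of Birgé and Massart (1995) and Robins et al. (2009), and the moment matching of Lepski, Nemirovski, and Spokoiny (1999).

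## 2. PRELIMINARIES

### 2.1 Model and Estimand

The observations $z_i=(y_i,x_i')'$, $i=1,\dots,n$, are independent copies of $z=(y,x')'$, where $x\in\mathbb R^d$ has density $f$. Let $g(x)=\mathbb E[y|x]$, let $w$ be a known weight, and put $m=wg$. The estimand is

$$\theta=\mathbb E[w(x)\nabla g(x)]=\mathbb E[\nabla m(x)]-\mathbb E[y\nabla w(x)]. \tag{2}$$

Fix $\alpha>1$, $0<\rho<1$, $\kappa>0$, and $L\ge1$. Let $\mathcal W=\{w\ne0\}$, and let $\mathcal W^+$ be the set of points within distance $1/L$ of $\mathcal W$. With $k$ the largest integer strictly below $\alpha$, the $C^\alpha$ norm bounds the derivatives of order at most $k$ and the $(\alpha-k)$-Hölder constants of those of order $k$.

**Assumption 1.**

(a) $w$ and $g$ are continuously differentiable, $\|\nabla m\|\le L$, $w(x)^2\mathbb V[y|x]\le L$, and $\mathbb E[y^2\|\nabla w(x)\|^2]\le L$.

(b) $f\le L$ on $\mathcal W^+$. For each $x\in\mathcal W^+$ with $f(x)>0$, the function $v\mapsto f(x+f(x)^\rho v)/f(x)$ has $C^\alpha$ norm at most $L$ on $\{\|v\|\le1/L\}$.

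(c) $\mathbb P[x\in\mathcal W^+,\ f(x)\le t]\le Lt^\kappa$ for all $t>0$.

*Example 1. Fixed Trimming.* CCJ assume that $f$ has $P_f+1$ bounded derivatives and is bounded below on $\{w>0\}$. They also bound $fg$, $\nabla(fg)$, and $\mathbb E[|y|^S|x]f$ for some $S\ge2$. For $w\ge0$, their Assumption 1 therefore implies ours with $\alpha=P_f+1$, any $\rho$, any $\kappa$, and $L$ large.

*Example 2. Unbounded Support.* Let $w\equiv1$. Part (b) holds for every $\rho$ if $f$ is Gaussian, or if $f$ is bounded and $\log f$ has bounded derivatives of orders $1,\dots,\lceil\alpha\rceil$. If $\mathbb E\|x\|^q<\infty$, then $\mathbb P[f(x)\le t]\le C(tR^d+R^{-q})$ for all $R$, so (c) holds with $\kappa=q/(q+d)$. Taking $\rho$ small, the last two inequalities in (1) hold whenever $q>d$.

*Example 3. Vanishing Boundary Density.* Suppose $f$ is smooth and positive inside a bounded smooth domain. Suppose that near the boundary it is a smooth positive multiple of the distance to the boundary raised to a power $a>1$. Then (b) and (c) hold with $\rho=1/a$ and $\kappa=1+1/a$. The last two inequalities in (1) reduce to $a>d-2$.

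### 2.2 Known Results and the Estimator

The efficient influence function derived by Newey and Stoker (1993) is

$$\psi(z)=w(x)\nabla g(x)-\theta-\{y-g(x)\}\Big\{\nabla w(x)+w(x)\frac{\nabla f(x)}{f(x)}\Big\}.$$

Assumption 1(b) gives $\|\nabla f/f\|\le Cf^{-\rho}$ on $\mathcal W^+$. Hence $\Sigma=\mathbb E[\psi\psi']$ is finite when $\kappa>2\rho$. We seek an estimator satisfying

$$\tilde\theta_n-\theta=\frac1n\sum_{i=1}^n\psi(z_i)+o_p(n^{-1/2}). \tag{3}$$

For a kernel $K$ and a bandwidth $b$, let $K_b(x)=b^{-d}K(x/b)$ and

$$\hat f_b(x)=\frac1n\sum_{i=1}^nK_b(x-x_i),\qquad \hat e_b(x)=\frac1n\sum_{i=1}^nw(x_i)y_iK_b(x-x_i).$$

CCJ jackknife the estimator $-n^{-1}\sum_iy_i\{\nabla w(x_i)+w(x_i)\nabla\log\hat f_h(x_i)\}$. With a common bandwidth and a kernel of order $P_K$, their Theorem 3 gives (3) under fixed trimming if

$$nh^{2\min(P_f,P_K)}\to0,\qquad nh^{3d/2+1}/(\log n)^{3/2}\to\infty, \tag{4}$$

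and also $nh^3\to\infty$ when $d=1$. This requires $\alpha=P_f+1>3d/4+3/2$.

Our estimator has the following ingredients.

**Assumption 2.**

(a) $K$ is an even, continuously differentiable probability density supported in the unit ball.

(b) $\phi:\mathbb R\to[0,1]$ is infinitely differentiable, equals zero on $(-\infty,1/2]$, and equals one on $[1,\infty)$.

(c) For an integer $Q\ge2$, the constants $c_0,\dots,c_J>0$ and $\omega_0,\dots,\omega_J$ satisfy $\sum_l\omega_l=1$ and $\sum_l\omega_lc_l^{\,p}=0$ for every

$$p\in\mathcal E=\{2a-kd:\ a,k\in\mathbb Z_+,\ 2a+2k<Q\}\setminus\{0\}.$$

We call $Q$ the order of the jackknife. Weights exist for $J=|\mathcal E|$ and any distinct $c_l$, because a nontrivial combination of $J+1$ distinct powers has at most $J$ positive zeros. For $d=3$ and $Q=4$, $\mathcal E=\{2,-3\}$.

Let $t_j=2^{-j}$, $\chi_0=\phi$, and $\chi_j(u)=\phi(u/t_j)-\phi(u/t_{j-1})$ for $j\ge1$. For $j\ge1$, $\chi_j$ is supported in $[t_j/2,2t_j]$. Put $G_j(u)=u\chi_j(u)$ and $\Lambda_j(u)=\int_0^uG_j'(s)s^{-1}ds$. The statistic for layer $j$ is

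$$T_j(b)=\int\Lambda_j(\hat f_b)\,\nabla\hat e_b\,dx=\int G_j(\hat f_b)\,\nabla(\hat e_b/\hat f_b)\,dx. \tag{5}$$

The two expressions agree because each equals $-\int\hat e_b\nabla\Lambda_j(\hat f_b)\,dx$ after integration by parts. The second shows that $T_j(b)$ estimates $\int G_j(f)\nabla m\,dx$. It also shows that $T_j(b)$ is unchanged if one constant is added to every $w(x_i)y_i$.

Given bandwidths $h_0,\dots,h_M$, the *layered jackknife* is

$$\tilde\theta_n=-\frac1n\sum_{i=1}^ny_i\nabla w(x_i)+\sum_{j=0}^M\sum_{l=0}^J\omega_l\,T_j(c_lh_j). \tag{6}$$

For $u\ge t_M$, $\sum_{j\le M}\Lambda_j(u)$ is $\log u$ plus a constant. Thus (6) modifies the CCJ construction by splitting the logarithm into layers and smoothing each estimated score once more with the kernel.

## 3. THEORETICAL RESULTS

### 3.1 Asymptotic Linearity

For a base bandwidth $h=h(n)$, set

$$h_j=h\,t_j^{(2\rho-1)/(d+2)},\qquad M=\max\{j:\ h_j\le t_j^\rho/\log n\}. \tag{7}$$

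**Theorem 1.** Let Assumptions 1 and 2 hold with $\kappa>2\rho$, and use the bandwidths (7). Let $0<P\le\min(\alpha,Q)$ and $P<\kappa(d+2)/(1+\rho d)$. If

$$nh^{2P}\to0\qquad\text{and}\qquad nh^{d+2}\to\infty, \tag{8}$$

then

$$n\,\mathbb E\Big\|\tilde\theta_n-\theta-\frac1n\sum_{i=1}^n\psi(z_i)\Big\|^2\to0.$$

In particular, (3) holds. Moreover, $\mathbb E\|\tilde\theta_n-\theta\|^2=O(1/n)$ uniformly over the distributions satisfying Assumption 1.

The conditions of the theorem can be met by some $(h,P,Q)$ exactly when (1) holds. The first inequality in (1) reconciles the smoothing bias with the variance of a derivative estimator. For the second, note that a ball of radius $t^\rho$ at density level $t$ holds about $nt^{1+\rho d}$ observations. The region where this number is below one can have probability $n^{-\kappa/(1+\rho d)}$, which must be small relative to $n^{-1/2}$. The third inequality keeps $\Sigma$ finite.

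*Remark 1.* In Example 1, take $\rho=1/2$ and $\kappa$ large. Then $h_j=h$ for every $j$, and $P=\min(P_f+1,Q)$ is allowed. Compared with (4), the upper bound on $h$ gains a full derivative when $Q>P_f$. The lower bound is weaker for $d\ge2$ and the same for $d=1$. The smoothness requirement falls from $P_f>3d/4+1/2$ to $P_f>d/2$.

### 3.2 Necessity and Minimax Rates

Let $\mathcal M$ be the set of distributions satisfying Assumption 1, and define

$$\gamma^*=\min\Big\{\frac12,\ \frac{2\alpha}{2\alpha+d+2},\ \frac{\kappa}{1+\rho d},\ \frac{\kappa}{\kappa+2\rho}\Big\}.$$

**Theorem 2.**

(a) Let $w\equiv1$ and $\kappa\le1+\rho$, and let $L$ exceed a constant depending on $(d,\alpha,\rho,\kappa)$. For every $\gamma>\gamma^*$,

$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{\mathcal M}\ \mathbb P\big[\|\hat\theta_n-\theta\|\ge n^{-\gamma}\big]\ge\frac18,$$

where the infimum is over all estimators.

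(b) Let $\alpha\ge d/2-1$, with $w$ and $\kappa$ unrestricted. For every $\gamma<\gamma^*$, some estimator of the form (6) satisfies $\sup_{\mathcal M}\mathbb E\|\tilde\theta_n-\theta\|^2=o(n^{-2\gamma})$.

The exponent $\gamma^*$ is below $1/2$ exactly when an inequality in (1) is strictly reversed. In the model of part (a), (1) is therefore the condition for uniform $\sqrt n$-consistency, apart from cases of equality. When both parts apply, the minimax rate is $n^{-\gamma^*+o(1)}$.

*Remark 2.* Fixed trimming cannot simply be deleted from the assumptions of CCJ. Suppose $P_f+1<d$, and take $\alpha\in(P_f+1,d)$, $\rho=1/\alpha$, and $\kappa=1$. The densities in Appendix B are then supported in a fixed ball and have $P_f+1$ continuous, uniformly bounded derivatives. Since $\gamma^*<1/2$, no estimator is uniformly $\sqrt n$-consistent for a weight equal to one on that ball. For instance, $d=12$ and $P_f=10$ suffice for (4) but fall in this range.

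### 3.3 Choice of Tuning Parameters

Rule (7) involves $\rho$. The following rule involves none of $(\alpha,\rho,\kappa,L)$.

Let $\mathcal W_n$ be the set of points within distance $(\log n)^{-1/2}$ of $\mathcal W$. Reserve $n_0=\lfloor n/\log n\rfloor$ observations as a pilot sample. Call a pilot point *sparse at level $j$* if it lies in $\mathcal W_n$ and the ball of volume $(\log n)^2/(n_0t_j)$ centered there contains at most $16(\log n)^2$ other pilot points. Let $\hat q_j$ be the fraction of pilot points that are sparse at level $j$. With $\beta=2/Q$, define

$$\hat\pi_j=\hat q_j+t_j^Q+n^{-3/4},\qquad h_j=\max\big\{(n^{1-\beta}t_j)^{-1/d},\ (n^{1-\beta}t_j/\hat\pi_j)^{-1/(d+2)}\big\}. \tag{9}$$

Let $M$ be the first $j$ for which $\hat\pi_j\le n^{-1/2-\beta}$ or $t_j\le1/n$. Compute (6) from the other $n-n_0$ observations.

**Theorem 3.** Let Assumptions 1 and 2 and condition (1) hold. There is a $Q_0$, depending only on $(d,\alpha,\rho,\kappa)$, such that the estimator based on (9) satisfies (3) for every fixed $Q\ge Q_0$.

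### 3.4 Standard Errors

Let $\tilde\theta_n^{(i)}$ be (6) with observation $i$ omitted from every sum, keeping the divisor $n$ and all tuning parameters. Define

$$\hat\psi_i=n(\tilde\theta_n-\tilde\theta_n^{(i)})-\tilde\theta_n,\qquad \hat\Sigma_n=\frac1n\sum_{i=1}^n\hat\psi_i\hat\psi_i'.$$

Under rule (9), apply these formulas to the $n-n_0$ observations used in (6).

**Theorem 4.** Under the conditions of Theorem 1 or Theorem 3, $\hat\Sigma_n\to_p\Sigma$. If $\Sigma$ is positive definite, then $\sqrt n\,\hat\Sigma_n^{-1/2}(\tilde\theta_n-\theta)\to_d\mathcal N(0,I_d)$.

For comparison, Theorem 4 of CCJ uses more than three moments of $y$ to cover all the bandwidths allowed by their Theorem 3.

## 4. CONCLUSION

Generalized jackknifing yields efficient estimators of average derivatives without a lower bound on the density, provided the bandwidth varies with the level of the density. For the unweighted estimand with $\kappa\le1+\rho$, the thresholds in (1) are those of the estimation problem itself.

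We have not settled the cases of equality in (1), or the minimax exponent when $\alpha<d/2-1$. Our theorems concern the estimator (6) with scalar bandwidths, and make no claim about the original CCJ estimator or about bandwidth matrices. The results are asymptotic. Jackknives of high order can have large weights, and their finite-sample behavior remains to be studied.

## APPENDIX A: PROOFS OF THE UPPER BOUNDS

The constant $C$ depends only on $(d,\alpha,\rho,\kappa,L)$, the choices in Assumption 2, and any exponents fixed in a proof. All bounds are for $n$ sufficiently large. Write $\tilde y_i=w(x_i)y_i$ and $\epsilon_i=\tilde y_i-m(x_i)$. Put

$$\pi_0=1,\qquad \pi_j=\mathbb P[x\in\mathcal W_n,\ f(x)\le8t_j]\quad(j\ge1).$$

Since $\mathcal W_n\subset\mathcal W^+$, we have $\pi_j\le Ct_j^\kappa$. For a nonrandom bandwidth $h_j$, define

$$\eta_j=h_j/t_j^\rho,\qquad \lambda_j=nt_jh_j^d,\qquad N_j=nt_j^{1+\rho d}=\lambda_j/\eta_j^d.$$

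Call $h_j$ *admissible* if $\eta_j\le1/\log n$ and $\lambda_j\ge(\log n)^2$. This implies $t_j\ge1/n$, $h_j^d\ge1/n$, and $(\log n)^2\le N_j\le n$.

### A.1 Useful Lemmas

In Lemmas A-1 to A-3, fix a layer $j$ with an admissible bandwidth. Drop the index $j$ from $t,\eta,\lambda,N$, and let $b=c_lh_j$ and $\zeta=\max(\eta,\lambda^{-1/2})$. All points within $4b$ of $\mathcal W$ lie in $\mathcal W_n$.

Call $r\in\mathcal W_n$ *high* if $j\ge1$ and $f(r)>8t$. The other points of $\mathcal W_n$ satisfy $f\le Ct$ and have total probability at most $\pi_j$.

**Lemma A-1.**

(a) For $x,x'\in\mathcal W^+$,

$$|f(x)-f(x')|\le C\max\{f(x),f(x')\}^{1-\rho}\|x-x'\|.$$

If also $\|x-x'\|\le\varepsilon t^\rho$ with $\varepsilon$ sufficiently small, then $|f(x')-f(x)|\le C\varepsilon\max\{t,f(x)\}$. This part holds for any $t>0$.

(b) Let $r$ be within $2b$ of $\mathcal W$ and let $\|x-r\|\le b$. Let $S_0$ be $\hat f_b(x)/t$ with one or two observations omitted. If $r$ is not high, then $\mathbb E|S_0-f(r)/t|^Q\le C\zeta^Q$. If $r$ is high, then $\mathbb P[S_0\le2]\le e^{-\lambda/C}$.

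*Proof.* (a) For the first claim, suppose $f(x)\ge f(x')$ and $f(x)>0$. If $\|x-x'\|\le f(x)^\rho/L$, apply the mean value theorem and Assumption 1(b). Otherwise,

$$|f(x)-f(x')|\le f(x)\le Lf(x)^{1-\rho}\|x-x'\|.$$

For the second claim, the first gives $|f(x')-f(x)|\le C\varepsilon\max\{t,f(x),f(x')\}$. If $C\varepsilon\le1/2$ and $f(x')$ is the largest of the three, then $f(x')\le2f(x)$.

(b) The variable $ntb^dS_0$ is a sum of independent variables taking values in $[0,\sup K]$.

If $r$ is not high, part (a) gives $|\mathbb ES_0-f(r)/t|\le C(\eta+1/n)\le C\zeta$. Rosenthal's inequality gives

$$\mathbb E|S_0-\mathbb ES_0|^Q\le C\lambda^{-Q}(\lambda^{Q/2}+\lambda)\le C\zeta^Q.$$

If $r$ is high, part (a) gives $\mathbb ES_0\ge4$, and Chernoff's lower-tail bound applies. ∎

The next lemma bounds the bias of a layer in proportion to its probability.

**Lemma A-2.**

$$\Big\|\sum_l\omega_l\,\mathbb E[T_j(c_lh_j)]-\int G_j(f)\nabla m\,dx\Big\|\le C\pi_j(\eta^\alpha+\zeta^Q+N^{-1})+Cn^{-2}.$$

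*Proof. Step 1: A representation of the mean.* Let $\Gamma(s)=\chi_j(ts)/s$, which is zero for $s\le1/2$. There are only two such functions, one for $j=0$ and one for $j\ge1$. Both have bounded derivatives of all orders. By (5),

$$T_j(b)=\frac1{n^2t}\sum_{i\ne k}(\tilde y_i-\tilde y_k)\int\Gamma\big(\hat f_b(x)/t\big)\nabla K_b(x-x_i)K_b(x-x_k)\,dx.$$

Only pairs with $\|x_i-x_k\|\le2b$ contribute. Hence $T_j(b)$ is square integrable by Assumption 1(a).

Take expectations and write $x_1=x-bu$ and $x_2=x-bv$. With $u_s=su+(1-s)v$,

$$m(x-bu)-m(x-bv)=b\int_0^1(v-u)'\nabla m(x-bu_s)\,ds.$$

Substitute $r=x-bu_s$, and put

$$\eta_b=c_l\eta,\qquad \lambda_b=c_l^d\lambda,\qquad \bar f(v)=f(r+t^\rho v)/t,\qquad \tau=f(r)/t.$$

Then $\mathbb E[T_j(b)]=t\int A_b(r)\nabla m(r)\,dr$, where

$$A_b(r)=\frac{n-1}n\int_0^1\!\!\iint\nabla K(u)K(v)(v-u)'\,\bar f(\eta_b(u_s-u))\,\bar f(\eta_b(u_s-v))\,\mathbb E[\Gamma(S)]\,du\,dv\,ds.$$

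Here $S=S_0+\{K(u)+K(v)\}/\lambda_b$, and $S_0$ is $\hat f_b(r+bu_s)/t$ with two observations omitted.

Only $r$ in the closure of $\mathcal W$ matters, because $\nabla m$ vanishes elsewhere. The target is $t\int\tau^2\Gamma(\tau)\nabla m(r)\,dr$. If $r$ is not high, Lemma A-1(b) gives $\mathbb E|S-\tau|^Q\le C\zeta^Q$.

*Step 2: Points away from level $t$.* If $r$ is high, then $\Gamma(\tau)=0$, and Lemma A-1 gives $t\|A_b(r)\|\le Cf(r)t^{-1}e^{-\lambda/C}$. These points contribute at most $Cn^{-2}$.

If $\tau<1/8$, then again $\Gamma(\tau)=0$. By Markov's inequality,

$$|\mathbb E\Gamma(S)|\le C\,\mathbb P[|S-\tau|>1/4]\le C\zeta^Q.$$

Both values of $\bar f$ in $A_b(r)$ are at most one, by Lemma A-1(a). Bound one of them by one. For fixed $(u,v,s)$, the integral over these $r$ of $t$ times the other is at most $\mathbb P[x\in\mathcal W_n,f(x)\le t]\le\pi_j$. These points contribute at most $C\pi_j\zeta^Q$.

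*Step 3: The remaining points.* They have Lebesgue measure at most $8\pi_j/t$. For each of them, $\bar f$ has bounded $C^\alpha$ norm on a ball of fixed radius. Taylor's theorem gives

$$\mathbb E\Gamma(S)=\sum_{q<Q}\frac{\Gamma^{(q)}(\tau)}{q!}\,\mathbb E(S-\tau)^q+O(\zeta^Q).$$

Let $\mu_k=\int K(\xi)^k\bar f(\eta_b(u_s-\xi))\,d\xi$. Expanding $S_0^q$ and grouping equal indices gives

$$\mathbb ES_0^q=\sum_{\mathcal P}\lambda_b^{|\mathcal P|-q}\prod_{B\in\mathcal P}\mu_{|B|}+O(1/n),$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,q\}$. Now replace each occurrence of $\bar f$ by its Taylor polynomial at zero, at a cost of $O(\eta^\alpha)$. This yields

$$\frac{n-1}n\,\bar f(\eta_b(u_s-u))\,\bar f(\eta_b(u_s-v))\,\mathbb E\Gamma(S)=\Pi(\eta_b,\lambda_b^{-1})+O(\eta^\alpha+\zeta^Q+1/n).$$

The polynomial $\Pi$ has bounded degree and bounded coefficients. These depend on $(r,u,v,s,j)$ but not on $b$.

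Setting $\eta_b=\lambda_b^{-1}=0$ replaces every moment $\mathbb ES^q$ by $\tau^q$. Hence $\Pi(0,0)=\tau^2\Gamma(\tau)$. Also,

$$\iint\nabla K(u)K(v)(v-u)'\,du\,dv=I_d.$$

Because $K$ is even, the substitution $(u,v)\mapsto(-u,-v)$ preserves the integrand in this display and changes the sign of $\eta_b$ in $\Pi$. Odd powers of $\eta_b$ therefore integrate to zero. Monomials $\eta_b^{2a}\lambda_b^{-k}$ with $2a+2k\ge Q$ are $O(\zeta^Q)$. Thus

$$A_b(r)=\tau^2\Gamma(\tau)I_d+\sum_{0<2a+2k<Q}C_{ak}(r)\,c_l^{\,2a-kd}\,\eta^{2a}\lambda^{-k}+O(\eta^\alpha+\zeta^Q+1/n),$$

with bounded matrices $C_{ak}(r)$ that do not depend on $l$.

The weights $\omega_l$ remove every term with $2a\ne kd$. In the other terms $k\ge1$, and $\eta^{2a}\lambda^{-k}=N^{-k}\le N^{-1}$. Multiplying by $t\nabla m(r)$ and integrating completes the proof. ∎

The third lemma describes the effect of one observation. A superscript $(1)$ indicates that observation 1 is omitted and the divisor $n$ is kept. Define

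$$D_j(b)=n\{T_j(b)-T_j^{(1)}(b)\},\qquad \psi_j(z_1)=G_j'(f(x_1))\Big\{\nabla m(x_1)-\epsilon_1\frac{\nabla f(x_1)}{f(x_1)}\Big\},$$

with $\psi_j=0$ outside the closure of $\mathcal W$. By Assumption 1, $\mathbb E\|\psi_j\|^2\le Ct_j^{\kappa-2\rho}$.

**Lemma A-3.**

(a) $\mathbb E\|D_j(b)\|^2\le C\pi_j\{t^{-2\rho}+(nth_j^{d+2})^{-1}\}+Cn^{-2}$.

(b) If $j$ and the distribution are fixed and $nh_j^{d+2}\to\infty$, then $\mathbb E\|D_j(b)-\psi_j(z_1)\|^2\to0$.

*Proof.* Subtract $m(x_1)$ from every $\tilde y_i$. This changes neither $T_j(b)$ nor $T_j^{(1)}(b)$. Put $k(x)=K_b(x-x_1)$ and

$$\bar e(x)=\frac1n\sum_{i\ge2}\{\tilde y_i-m(x_1)\}K_b(x-x_i),\qquad H(x)=\int_0^1\Lambda_j'\big(\hat f_b^{(1)}(x)+sk(x)/n\big)\,ds.$$

The first expression in (5) and one integration by parts give

$$D_j(b)=\int k(x)\big\{H(x)\nabla\bar e(x)-\epsilon_1\Lambda_j'(\hat f_b(x))\nabla\hat f_b(x)\big\}\,dx. \tag{A.1}$$

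If $x_1$ is more than $2b$ from $\mathcal W$, then $\epsilon_1=0$ and $\nabla\bar e=0$ on the support of $k$, so $D_j(b)=0$. Otherwise, condition on $x_1$. Since $k$ is a probability density, Jensen's inequality reduces the problem to bounding the second moment of the expression in braces for $\|x-x_1\|\le b$.

Suppose $x_1$ is not high. Within $2b$ of $x_1$ we have $f\le Ct$ and $|m-m(x_1)|\le Cb$. The mean of $\nabla\bar e(x)$ therefore has norm at most $Ct$. Since $\int\nabla K=0$, Lemma A-1(a) bounds the norm of the mean of $\nabla\hat f_b^{(1)}(x)$ by $Ct^{1-\rho}$. Both vectors have variance at most $Ct/(nb^{d+2})$, and

$$\|\nabla k/n\|^2\le C(nb^{d+1})^{-2}\le Ct/(nb^{d+2}).$$

Finally, $|\Lambda_j'|\le C/t$ and $\mathbb E[\epsilon_1^2|x_1,\dots,x_n]\le L$. Hence

$$\mathbb E[\|D_j(b)\|^2|x_1]\le C\{t^{-2\rho}+(ntb^{d+2})^{-1}\}. \tag{A.2}$$

Suppose $x_1$ is high. The expression in braces vanishes unless $\hat f_b^{(1)}(x)\le2t$, an event of probability at most $e^{-\lambda/C}$. Its second moment given all covariates is at most $Ct^{-2}b^{-2d-2}$, which is bounded by a power of $n$. Thus $\mathbb E[\|D_j(b)\|^2|x_1]\le Cn^{-2}$. This proves (a).

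For (b), fix $x_1$ in the closure of $\mathcal W$ with $f(x_1)>0$. Both $f$ and $m$ are continuously differentiable near $x_1$. Moreover, $b\to0$ and $nb^{d+2}\to\infty$. Hence, in conditional mean square and uniformly over $\|x-x_1\|\le b$,

$$\hat f_b^{(1)}(x)\to f(x_1),\qquad \nabla\hat f_b(x)\to\nabla f(x_1),\qquad \nabla\bar e(x)\to f(x_1)\nabla m(x_1).$$

Also $\sup k/n\to0$. The function $\Lambda_j'(u)=G_j'(u)/u$ is bounded and Lipschitz, so (A.1) gives

$$\mathbb E[\|D_j(b)-\psi_j(z_1)\|^2|x_1]\to0.$$

For $x_1$ outside the closure of $\mathcal W$, this expectation is eventually zero. For fixed $j$ it is bounded, by (A.2) and the bound at high points. Dominated convergence proves (b). ∎

The last lemma combines the layers. Define

$$B_n=\pi_M+\sum_{j\le M}\pi_j\big(\eta_j^{\min(\alpha,Q)}+\lambda_j^{-Q/2}+N_j^{-1}\big),$$

$$U_n=\sum_{j\le M}t_j^{\kappa/2-\rho},\qquad V_n=\sum_{j\le M}\Big(\frac{\pi_j}{nt_jh_j^{d+2}}\Big)^{1/2}.$$

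**Lemma A-4.** Let $M$ be nonrandom and let $h_0,\dots,h_M$ be admissible.

(a) $(\mathbb E\|\tilde\theta_n-\theta\|^2)^{1/2}\le C\{B_n+n^{-1/2}(U_n+V_n)\}$.

(b) Suppose that $\kappa>2\rho$, $M\to\infty$, $\sqrt nB_n\to0$, $V_n\to0$, and $nh_j^{d+2}\to\infty$ for each fixed $j$. Then

$$n\,\mathbb E\Big\|\tilde\theta_n-\theta-\frac1n\sum_i\psi(z_i)\Big\|^2\to0\qquad\text{and}\qquad \hat\Sigma_n\to_p\Sigma.$$

*Proof.* We have $\sum_{j\le M}G_j(u)=u\phi(u/t_M)$. Therefore $\sum_{j\le M}\int G_j(f)\nabla m\,dx$ differs from $\mathbb E[\nabla m(x)]$ by at most $L\pi_M$. Since $M\le C\log n$, equation (2) and Lemma A-2 give

$$\|\mathbb E\tilde\theta_n-\theta\|\le C(B_n+1/n). \tag{A.3}$$

We use the Efron–Stein inequality in the following form (Boucheron, Lugosi, and Massart 2013, Theorem 3.1). Let $R$ be a square-integrable function of independent observations, and let $R^{(i)}$ be square integrable and free of observation $i$. Then

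$$\mathbb E\|R-\mathbb ER\|^2\le\sum_i\mathbb E\|R-R^{(i)}\|^2.$$

In our case,

$$n(\tilde\theta_n-\tilde\theta_n^{(1)})=-y_1\nabla w(x_1)+\sum_{j\le M}\sum_l\omega_lD_j(c_lh_j). \tag{A.4}$$

By Lemma A-3(a) and Minkowski's inequality, this has $L^2$ norm at most $C(U_n+V_n)$. Together with (A.3), this proves (a).

For (b), note that $\sum_{j\ge0}G_j'(u)=1$ for $u>0$. Hence

$$\psi(z_1)+\theta=-y_1\nabla w(x_1)+\sum_{j\ge0}\psi_j(z_1).$$

Fix $j_0$. Apply Lemma A-3(b) to the layers $j\le j_0$ and Lemma A-3(a) to the others. The $L^2$ distance between (A.4) and $\psi(z_1)+\theta$ is then at most

$$o(1)+CV_n+C\sum_{j>j_0}t_j^{\kappa/2-\rho}.$$

Letting $n\to\infty$ and then $j_0\to\infty$ gives

$$\mathbb E\big\|n(\tilde\theta_n-\tilde\theta_n^{(1)})-\psi(z_1)-\theta\big\|^2\to0. \tag{A.5}$$

Apply the Efron–Stein inequality to $R=\tilde\theta_n-n^{-1}\sum_i\{\psi(z_i)+\theta\}$. Its variance is $o(1/n)$ by (A.5). Its mean is $o(n^{-1/2})$ by (A.3) and $\mathbb E\psi=0$. This proves the first claim.

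By (A.5), exchangeability, and $\tilde\theta_n\to_p\theta$, we have $n^{-1}\sum_i\|\hat\psi_i-\psi(z_i)\|^2\to_p0$. The law of large numbers and the Cauchy–Schwarz inequality then give $\hat\Sigma_n\to_p\Sigma$. ∎

We also record that, for admissible bandwidths and $2\kappa>1+\rho d$,

$$\sum_{j\le M}\frac{\pi_j}{N_j}\le\frac C{\sqrt n}\sum_{j\le M}t_j^{\kappa-(1+\rho d)/2}N_j^{-1/2}\le\frac C{\sqrt n\log n}. \tag{A.6}$$

### A.2 Proof of Theorem 1

Condition (8) implies $2P>d+2$, and hence $2\kappa>1+\rho d$. Under (7),

$$\eta_j=h\,t_j^{-(1+\rho d)/(d+2)},\qquad \lambda_j\eta_j^2=nh^{d+2},\qquad nt_jh_j^{d+2}=nh^{d+2}t_j^{2\rho}.$$

The bandwidths are therefore admissible, and $\lambda_j^{-1/2}\le\eta_j$. Moreover, $U_n\le C$ and $V_n\le C(nh^{d+2})^{-1/2}\to0$.

Since $h\le n^{-1/(2P)}$ eventually, $M\to\infty$. The strict upper bound on $P$ and the maximality of $M$ give

$$\sum_{j\le M}\pi_j\eta_j^P\le Ch^P,\qquad \pi_M\le C(h\log n)^{\kappa(d+2)/(1+\rho d)}\le Ch^P.$$

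With (A.6), this shows that $\sqrt nB_n\to0$, uniformly over $\mathcal M$. Both conclusions follow from Lemma A-4. ∎

### A.3 Proof of Theorem 2(b)

It suffices to obtain a root mean squared error of $n^{-\gamma}$ times a power of $\log n$ for each $\gamma\in(0,\gamma^*)$. Let $M$ be the largest $j$ with $t_j^\kappa\ge n^{-\gamma}$. Choose $h_j$ so that $\eta_j=(n^\gamma t_j^\kappa)^{-1/\alpha}/\log n$.

Write $t_j=n^{-s\gamma/\kappa}$ with $s\in[0,1]$. Then $\lambda_j=n^{a(s)}/(\log n)^d$, where

$$a(s)=1-s\gamma(1+\rho d)/\kappa-(1-s)\gamma d/\alpha.$$

We have $a(1)>0$ because $\gamma<\kappa/(1+\rho d)$. We have $a(0)>0$ because $\gamma<2\alpha/(2\alpha+d+2)\le\alpha/d$, where the last inequality uses $\alpha\ge d/2-1$. The bandwidths are thus admissible.

Take $Q\ge\max\{\alpha,1/a(0),1/a(1)\}$. Up to logarithmic factors, $\pi_M$, $\pi_j\eta_j^\alpha$, and $\lambda_j^{-Q/2}$ are all $O(n^{-\gamma})$. The other terms in Lemma A-4(a) are controlled by the three quantities below. Up to logarithmic factors, each is a power of $n$ whose exponent is affine in $s$.

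| Quantity | Exponent at $s=0$ | Exponent at $s=1$ |
|---|---|---|
| $t_j^\kappa/N_j$ | $-1$ | $-\gamma-a(1)$ |
| $t_j^{\kappa-2\rho}/n$ | $-1$ | $-1-\gamma+2\rho\gamma/\kappa$ |
| $t_j^{\kappa-2\rho}/(n\lambda_j\eta_j^2)$ | $-2+\gamma(d+2)/\alpha$ | $-1-\gamma+2\rho\gamma/\kappa-a(1)$ |

Since $\gamma<\gamma^*$, the exponents in the first row are at most $-\gamma$, and those in the other two rows are at most $-2\gamma$. There are $O(\log n)$ layers, so the result follows. ∎

### A.4 Proofs of Theorems 3 and 4

By (1), we can choose $P$ with $d/2+1<P\le\alpha$ and $P<\kappa(d+2)/(1+\rho d)$. Choose $Q_0\ge\max(16,P,\kappa)$ so large that, for $Q\ge Q_0$,

$$(1-\beta)P>d/2+1,\qquad 1-(1/2+2\beta)(1+\rho d)/\kappa\ge2\beta.$$

Let $\mathcal J=\{j:t_j^\kappa\ge n^{-1/2-2\beta}\}$. For $j\in\mathcal J$ we have $N_j\ge n^{2\beta}$. The radius of the pilot ball is therefore $o(t_j^\rho)$, uniformly over $\mathcal J$.

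Condition on a pilot point $x_i\in\mathcal W_n$. By Lemma A-1(a), the expected number of other pilot points in its ball is at most $9(\log n)^2$ if $f(x_i)\le8t_j$. It is at least $30(\log n)^2$ if $f(x_i)\ge32t_j$. Chernoff's bounds and a union bound show that, with probability tending to one, the following hold for all $j\in\mathcal J$:

- $\hat q_j$ lies between the pilot frequencies of $\mathcal W_n\cap\{f\le8t_j\}$ and $\mathcal W_n\cap\{f\le32t_j\}$.
- If either set has probability $p$, its frequency lies in $[p/2-n^{-3/4},\,2p+n^{-3/4}]$.

On this event,

$$\pi_j\le2\hat\pi_j\le Ct_j^\kappa\qquad(j\in\mathcal J).$$

The largest element of $\mathcal J$ meets the stopping condition, so $M\in\mathcal J$. Since $t_M>1/n$, it follows that $\hat\pi_M\le n^{-1/2-\beta}$. Hence $\pi_M\le2n^{-1/2-\beta}$, and $M\to\infty$ because $t_M^Q\le\hat\pi_M$.

For $j\le M$, rule (9) and $\kappa>2\rho$ give

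$$\lambda_j\ge n^\beta,\qquad \eta_j\le C\Big(\frac{n^\beta}{N_j}\Big)^{1/(d+2)},\qquad \frac{\pi_j}{nt_jh_j^{d+2}}\le2n^{-\beta},\qquad nh_j^{d+2}\ge n^\beta t_j^{Q-1}.$$

Replacing $n$ by $n-n_0$ changes only the constants. The bandwidths are admissible, $V_n\to0$, and

$$\sum_{j\le M}\pi_j(\eta_j^P+\lambda_j^{-Q/2})\le C\big(n^{-(1-\beta)P/(d+2)}+n^{-1}\big)=o(n^{-1/2}).$$

With (A.6), the conditions of Lemma A-4(b) hold along every sequence of pilot samples in the event above. Its conclusions therefore hold conditionally on the pilot, uniformly over that event.

Since $n_0/n\to0$, the averages of $\psi$ over the full and the remaining samples differ by $o_p(n^{-1/2})$. This proves Theorem 3. In both settings, Theorem 4 follows from Lemma A-4(b) and the central limit theorem. ∎

## APPENDIX B: PROOF OF THE LOWER BOUNDS

We prove Theorem 2(a) for the first coordinate $\theta_1$. Suppose two priors on $\mathcal M$, indexed by $+$ and $-$, have the following properties:

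- They give probability at least $7/8$ to $\{\theta_1\le-\Delta\}$ and $\{\theta_1\ge\Delta\}$, respectively.
- The induced laws of the sample are within total variation distance $1/2$.

The test based on the sign of an estimator then has error probabilities summing to at least $1/2$. Hence, under some distribution in $\mathcal M$, the estimator errs by at least $\Delta$ with probability at least $1/8$.

We use that total variation is at most the Hellinger distance. The squared Hellinger distance is subadditive over products, and for densities $p_\pm$ it is at most $\int(p_+-p_-)^2/(p_++p_-)$.

### B.1 A Family of Distributions

Fix $q:\mathbb R^d\to[0,1]$ that equals one on $[0,1]^d$, is smooth and positive on an open ball, and vanishes outside that ball. Near the boundary, let $q$ equal the distance to the boundary raised to the power $1/\rho$. Then $q$ has the property in Assumption 1(b), and

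$$\int q\,1\{q\le s\}\,dx\le C\min(1,s^{1+\rho})\le Cs^\kappa.$$

For $0<t\le1$, let $R=t^{(\kappa-1)/d}$, so that $R\ge t^\rho$. Define

$$f_0(x)=\{t\,q(x/R)+q(x-x_*)\}/Z,\qquad Z=(1+t^\kappa)\int q\,dx,$$

where $x_*$ is chosen to separate the two supports. Note that $1\le Z\le C$.

Let $0<B\le\delta\le t^\rho$ and $A=(\delta/t^\rho)^\alpha$. The density $f_0$ is constant on $[0,R]^d$. This cube contains $I=\lfloor R/\delta\rfloor^d$ disjoint cells $a_i+\delta(0,1)^d$. Each has probability $p=t\delta^d/Z$, and $Ip\asymp t^\kappa$.

Fix a nonzero smooth $\varphi$ with compact support in $(0,1)^d$ and $\int\varphi=0$. Write $\dot\varphi=\partial\varphi/\partial v_1$, and scale $\varphi$ so that $|\varphi|\le1/4$ and $|\dot\varphi|\le1/4$. For $u_i\in[-1,1]$ and $\sigma_i\in\{-1,1\}$, define on cell $i$, with $v=(x-a_i)/\delta$,

$$f(x)=f_0(x)\{1+Au_i\varphi(v)\},\qquad g(x)=\frac{B\sigma_i\dot\varphi(v)}{1+Au_i\varphi(v)}.$$

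Outside the cells, let $f=f_0$ and $g=0$. Let $y\in\{-1,1\}$ have conditional mean $g$.

These distributions belong to $\mathcal M$ for an $L$ that does not depend on $(t,\delta,B,u,\sigma)$:

- Assumption 1(a) holds because $B\le\delta$.
- For Assumption 1(b), on the first support we have $f(x)^\rho\le C\min\{Rq(x/R)^\rho,t^\rho\}$. The factor $q(x/R)$ is regular at the first of these scales. At the second scale, the perturbation factor is at least $3/4$ and has $C^\alpha$ norm at most $C\{1+A(t^\rho/\delta)^\alpha\}\le C$. On the second support, $f$ is a translate of $q/Z$.
- Assumption 1(c) holds because $f\asymp f_0$, so that $\mathbb P[f(x)\le s]\le C\{t^\kappa(s/t)^\kappa+s^\kappa\}$.

Integration by parts gives

$$\theta_1=-\frac{pB}\delta\sum_{i=1}^I\sigma_iF(Au_i),\qquad F(a)=\int\frac{a\,\dot\varphi(v)^2}{1+a\varphi(v)}\,dv. \tag{B.1}$$

The law of the cell memberships does not depend on $(u,\sigma)$. Neither does the law of an observation outside the cells. Within cell $i$, the density of $(v,y)$ relative to the uniform law is

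$$1+Au_i\varphi(v)+B\sigma_iy\dot\varphi(v).$$

For a cell containing $k$ observations, let $\ell_{u,\sigma}$ denote the product of these $k$ densities. If the pairs $(u_i,\sigma_i)$ are independent under a prior, then the cells are independent given the memberships.

### B.2 Proof of Theorem 2(a)

*Case 1: $\gamma^*=1/2$ or $\gamma^*=\kappa/(\kappa+2\rho)$.* Take $t=1$ in the first instance and $t=n^{-1/(\kappa+2\rho)}$ in the second. Let $\delta=t^\rho$ and $B=c(nt^\kappa)^{-1/2}$ with $c\le1$, so that $B\le\delta$. Set all $u_i=1$, and set all $\sigma_i=\pm1$ according to the prior.

The squared Hellinger distance between the two sample laws is at most $Cnt^\kappa B^2=Cc^2$. This is below $1/4$ for small $c$. Since $F(1)>0$, (B.1) gives $\Delta\asymp t^{\kappa-\rho}B\asymp n^{-\gamma^*}$.

*Case 2: $\gamma^*=\kappa/(1+\rho d)<1/2$.* Fix $\varepsilon>0$. Take $t^{1+\rho d}=n^{-1-\varepsilon}$ and $B=\delta=t^\rho$. Then $A=1$, $np\asymp n^{-\varepsilon}$, and $I\asymp t^{\kappa-1-\rho d}\to\infty$. Choose an integer $k_0>1/\varepsilon$.

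The function $F$ is not a polynomial on $[-1,1]$, because its coefficient of $a^{2k+1}$ is $\int\varphi^{2k}\dot\varphi^2>0$ for every $k$. Some divided difference of $F$ of order $k_0$ is therefore nonzero. After normalization, it gives a finitely supported signed measure $\nu$ on $[-1,1]$ such that $|\nu|$ is a probability measure,

$$\int u^k\,d\nu=0\quad(0\le k<k_0),\qquad\text{and}\qquad\int F\,d\nu>0.$$

Under prior $\pm$, draw the $u_i$ independently from $|\nu|$ and set $\sigma_i=\pm\operatorname{sgn}\nu(\{u_i\})$.

In a cell with $k$ observations, the two mixture densities differ by $\int(\ell_{u,1}-\ell_{u,-1})\,d\nu(u)$. The integrand is a polynomial in $u$ of degree at most $k-1$, so the difference vanishes for $k\le k_0$. The total variation distance is thus at most the probability that some cell holds more than $k_0$ observations. This is at most

$$I(np)^{k_0+1}\le Cn^{1-\varepsilon k_0}\to0.$$

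By (B.1) and the law of large numbers, $\theta_1/(Ip)\to\mp\int F\,d\nu$ in prior probability. We may therefore take $\Delta\asymp t^\kappa=n^{-(1+\varepsilon)\gamma^*}$, with $\varepsilon$ arbitrarily small.

*Case 3: $\gamma^*=2\alpha/(2\alpha+d+2)<1/2$.* Take $t=1$ and $B=\delta=cn^{-2/(2\alpha+d+2)}$ with $c\le1$. Then $A=\delta^\alpha\le\delta$. Also $np\delta^2\le1$, because $\alpha<d/2+1$. Under prior $\pm$, let the $u_i$ be independent random signs and set $\sigma_i=\pm u_i$.

In a cell with $k$ observations, the mixture densities satisfy

$$p_++p_-=\frac12\sum_{u,\sigma=\pm1}\ell_{u,\sigma},\qquad p_+-p_-=\frac12\sum_{u,\sigma=\pm1}u\sigma\,\ell_{u,\sigma}.$$

The product of the four single-observation densities is

$$\{1-(A\varphi+B\dot\varphi)^2\}\{1-(A\varphi-B\dot\varphi)^2\}\ge e^{-C\delta^2}.$$

The inequality of arithmetic and geometric means therefore gives $p_++p_-\ge2e^{-Ck\delta^2}$.

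Put $\bar a=A^2\int\varphi^2$ and $\bar b=B^2\int\dot\varphi^2$. The functions $1$, $\varphi$, and $y\dot\varphi$ are orthogonal, so

$$\int(p_+-p_-)^2=\sum_{u,\sigma=\pm1}u\sigma(1+u\bar a+\sigma\bar b)^k\le4\bar a\bar b\,k(k-1)(1+\bar a+\bar b)^k.$$

The squared Hellinger distance in this cell is thus at most $CA^2B^2k(k-1)e^{Ck\delta^2}$. Average over the binomial $(n,p)$ count $k$ and sum over the cells. The squared Hellinger distance between the sample laws is at most

$$CIA^2B^2(np)^2e^{Cnp\delta^2}\le Cn^2\delta^{2\alpha+d+2},$$

which is below $1/4$ for small $c$. Finally, $uF(Au)\ge A/C$ for $u=\pm1$. Hence (B.1) gives $\Delta\asymp A\asymp n^{-\gamma^*}$.

In each case $\Delta\ge n^{-\gamma}$ for large $n$, which completes the proof. ∎
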